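# Unit-Step Iterative Soft Thresholding Just Beyond Its Stability Threshold: Persistent Vibration and Marginal Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generating functional analysis (GFA) describes iterative shrinkage-thresholding (IST) exactly for any fixed number of steps in the large system limit. In this paper we study the GFA equations for all times, just beyond the point where IST with unit step stops converging. We take a Gaussian matrix, a Bernoulli–Gaussian signal, nonzero noise, and a threshold that is lowered slowly to a constant. We also assume a scalar inequality, which we verify for signal density at most $0.1$ and compression rate $\delta\ge0.8$. Convergence is lost when the density of the LASSO solution passes $(3-2\sqrt2)\delta$. When the excess is small, the iterates stay bounded and vibrate forever, with an amplitude that is asymptotically linear in the excess and has an explicit slope. In contrast with ordinary period doubling, no strictly stable two-cycle is reached. The memory kernel has growth rate at least one in every limit state, the value one is attained, and the iterates approach no two-cycle exponentially fast.

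## I. Introduction

This paper concerns the long-time behaviour of an iterative algorithm for compressed sensing. A sparse vector $\mathbf x_0\in\mathbb R^N$ is to be estimated from
$$\mathbf y=A\mathbf x_0+\boldsymbol\omega,\tag{1}$$
where $A$ is an $M\times N$ matrix, $\boldsymbol\omega$ is noise, and the compression rate $\delta=M/N$ is less than one.

Approximate message passing [2] contains an Onsager term that cancels the dependence of its messages on their past. It therefore obeys a scalar state evolution [3], from which its long-time behaviour can be read off [4]. IST [5] has no such term. Mimura [1] used GFA to reduce IST to a scalar process with memory. He evaluated the first few steps, observed that IST with unit step can vibrate, and pointed to the long-time dynamics as the remaining difficulty. The reduction has since been proved for every fixed number of steps [6]–[8]. Long-time results such as [9] concern iterations that converge to a fixed point.

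The Marchenko–Pastur law suggests that unit-step IST becomes unstable when its support exceeds $(\sqrt2-1)^2M$; see [10], [11]. What happens next is an instance of the *edge of stability* problem for gradient methods [13], [14]. Parallel iterations with symmetric couplings have only fixed points and two-cycles as attractors [12]. When a single eigenvalue crosses the stability boundary, the standard outcome is a strictly attracting two-cycle whose amplitude grows like a square root [15], [16]. For IST, however, a positive fraction of all eigenvalues crosses.

We prove that the outcome is then different. For slowly lowered thresholds, under condition (C) below and on an interval of final thresholds just beyond the onset, IST vibrates with linear amplitude and brings itself exactly to the boundary of stability. Such marginal stability is a classical prediction for the dynamics of spin glasses [17]. The closest rigorous result known to us is that of Huang and Sellke [18]: Langevin dynamics in spherical spin glasses without external field does not find strictly stable optima in bounded time. Here the phenomenon appears in a deterministic algorithm for a convex problem, in the presence of a signal. Our argument is different from theirs.

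Section II defines the model. Section III states the results, and Section IV verifies condition (C) on an explicit range of parameters. Section V is a summary. The theorems are proved in the Appendix.

## II. Settings and Algorithms

The components of $\mathbf x_0$ are independent copies of a variable $x_0$, which is zero with probability $1-\rho$ and standard Gaussian otherwise. The entries of $A$ are i.i.d. $\mathcal N(0,1/M)$, and $\boldsymbol\omega\sim\mathcal N(0,\sigma_\omega^2I)$. These three objects are independent. We always assume $0<\rho\le1$, $0<\delta<1$ and $\sigma_\omega>0$. Let $\eta(u;\lambda)=\operatorname{sgn}(u)(|u|-\lambda)_+$, applied componentwise.

**Definition 1.** IST with unit step and deterministic thresholds $\lambda_t>0$ is
$$\mathbf x^{(0)}=\mathbf 0,\qquad \mathbf x^{(t+1)}=\eta\big(\mathbf x^{(t)}+A^\top(\mathbf y-A\mathbf x^{(t)});\lambda_t\big).\tag{2}$$

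This is the case $c=1$ of [1].

**Definition 2.** A *staircase ending at* $\lambda$ is a nonincreasing sequence $(\lambda_t)$ that equals $\lambda$ for all large $t$. A statement holds for *slow* staircases if it holds whenever the first level is high enough, the gaps between levels are small enough, and each level is kept long enough. Each of these requirements may depend on the preceding choices.

The fixed points of (2) with threshold $\lambda$ are the LASSO solutions, which minimize $\frac12\|\mathbf y-A\mathbf x\|_2^2+\lambda\|\mathbf x\|_1$. Let $Z$ be a standard Gaussian independent of $x_0$, and put
$$Y=x_0+\tau Z,\qquad \theta=\alpha\tau,\qquad \chi=\mathbb 1\{|Y|>\theta\},\qquad p=\mathbb E\chi .$$
By [4, Sec. 1.2], the equations
$$\tau^2=\sigma_\omega^2+\delta^{-1}\mathbb E\big(\eta(Y;\theta)-x_0\big)^2,\qquad \lambda=\theta(1-p/\delta)\tag{3}$$
have a solution $(\tau,\alpha)$ that is continuous in $\lambda>0$, with $\alpha$ bounded away from zero and tending to infinity with $\lambda$. The limiting law of a component of the LASSO solution is that of $\eta(Y;\theta)$. By [19, Thm. 3.1], its density $p$ is strictly decreasing in $\lambda$.

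It follows from (3) that $p\to\delta$ as $\lambda\to0$, and that $\tau$ stays bounded and $p\to0$ as $\lambda\to\infty$. We define
$$\beta=\sqrt2-1,\qquad p_c=\beta^2\delta,\qquad \Delta=p-p_c,$$
and let $\lambda_c$ be the threshold at which $\Delta=0$. We write $f$ for the density of $Y$ at $\theta$.

**Condition (C).** For every $\lambda\ge\lambda_c$ there is a real number $m$ such that
$$\mathbb E\Big[\chi\big(mZ+(1-m)\alpha\operatorname{sgn}Y\big)^2\Big]+\beta\delta m^2<(2-\sqrt2)\,\delta .$$

The role of (C) is to prevent a direction correlated with the LASSO solution from becoming unstable before the bulk of the spectrum does.

## III. Analysis

We first let $N\to\infty$ with $\delta$ fixed, and then let $t\to\infty$. The effective process of [1] is given by $x^0=0$ and
$$x^{t+1}=\eta(u^t;\lambda_t),\qquad u^t=x_0+\xi^t+\sum_{s<t}\Gamma(t,s)(x^s-x_0),\tag{4}$$
where
$$G(t,s)=\mathbb E\frac{\partial x^t}{\partial\xi^s},\qquad K=(I+G/\delta)^{-1},\qquad \Gamma=I-K,\qquad \xi=K\zeta .\tag{5}$$
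Here $\zeta$ is a centered Gaussian process independent of $x_0$, with
$$\mathbb E\zeta^t\zeta^s=\sigma_\omega^2+\delta^{-1}\mathbb E(x^t-x_0)(x^s-x_0).$$
The kernel $\Gamma$ is the retarded self-interaction, or memory.

For any fixed number of steps, empirical averages over the components of (2) converge in probability to the corresponding expectations for (4), for all pseudo-Lipschitz test functions [7, Thm. 3.2]; see also [6], [8]. We write $\|\cdot\|$ for the $L^2$ norm. Thus $\sigma_t^2=\|x^t-x_0\|^2$ is the limiting mean squared error per component, and $\|x^t-x^s\|^2$ is the limit of $N^{-1}\|\mathbf x^{(t)}-\mathbf x^{(s)}\|_2^2$.

**Definition 3.** Let $\mu_t$ be the law of $(x^t,x^{t+1})$. A *limit state* is a weak limit point of $(\mu_t)$. For $(X_1,X_2)$ with law $\mu$, we denote by $p_{11}$, $p_{10}$ and $p_{01}$ the probabilities that both components, only the first, and only the second are nonzero.

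The kernels $G$ and $\Gamma$ depend only on the law of the support indicators $D_t=\mathbb 1\{x^t\ne0\}$, through the recursion (13) below.

**Definition 4.** Let $\Gamma_\mu$ be the memory kernel obtained when $D_t=\mathbb 1\{X_1\neq0\}$ at all even times and $D_t=\mathbb 1\{X_2\ne0\}$ at all odd times. The *growth rate* of $\mu$ is
$$\Lambda(\mu)=\limsup_{n\to\infty}\max_s|\Gamma_\mu(s+n,s)|^{1/n}.$$
We call $\mu$ *strictly stable* if $\Lambda(\mu)<1$, and *marginal* if $\Lambda(\mu)=1$.

For a constant support of density $p$, the growth rate is $(1+\sqrt{p/\delta})^2-1$. This is the limiting norm of $I-A^\top A$ restricted to a fixed set of $pN$ columns, and it equals one at $p=p_c$.

Our first result applies to every bounded trajectory with an eventually constant threshold.

**Theorem 1.** *Suppose that $\lambda_t=\lambda$ for all large $t$ and that $\sup_t\sigma_t<\infty$.*

*(a) The process is asymptotically two-periodic: $\sum_t\|x^{t+2}-x^t\|^2<\infty$.*

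*(b) Some limit state has $\Lambda\le1$. If no limit state is strictly stable, then the set $\mathcal M$ of marginal limit states satisfies, in the Lévy–Prokhorov metric,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\operatorname{dist}(\mu_t,\mathcal M)=0.\tag{6}$$

*(c) A strictly stable limit state $\mu$ with $p_{11},p_{10},p_{01}>0$ obeys a two-dimensional state evolution. It is the law of a vector $X$ satisfying*
$$X=\eta\big(S[(I-\Gamma)(x_0\mathbf 1+\zeta)+\Gamma X];\lambda\big).\tag{7}$$
*Here $\mathbf 1=(1,1)^\top$, $S$ exchanges the two components, and $\Gamma$ is the $2\times2$ matrix obtained by summing $\Gamma_\mu(t,s)$ over $s$ of each parity. The vector $\zeta$ is centered Gaussian, independent of $x_0$, with covariance $\sigma_\omega^2\mathbf 1\mathbf 1^\top+\delta^{-1}\mathbb E(X-x_0\mathbf 1)(X-x_0\mathbf 1)^\top$.*

Our main result shows that the marginal alternative occurs on a whole interval of thresholds.

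**Theorem 2.** *Assume (C). There is $\lambda_*\in(0,\lambda_c)$ such that the following holds for every $\lambda>\lambda_*$ and all slow staircases ending at $\lambda$.*

*If $\lambda\ge\lambda_c$, then $x^t$ converges in $L^2$ to a variable distributed as $\eta(Y;\theta)$.*

*If $\lambda_*<\lambda<\lambda_c$, then $\sigma_t$ is bounded, and:*

*(a) The process vibrates forever. For all large $t$,*
$$\|x^{t+1}-x^t\|=\frac{\sqrt{\pi\delta}}{f}\,\Delta+o(\Delta),\qquad \mathbb P(D_{t+1}\ne D_t)=(3+2\sqrt2)\,\Delta+o(\Delta),\tag{8}$$
*and $\sigma_t^2=\delta(\tau^2-\sigma_\omega^2)+O(\Delta^{3/2})$. The error terms refer to $\Delta\downarrow0$, and their bounds do not depend on $t$ or on the staircase.*

*(b) The minimum of $\Lambda(\mu)$ over all limit states is exactly $1$, and (6) holds.*

*(c) The relaxation is not exponential: $\limsup_{t\to\infty}\|x^{t+2}-x^t\|^{1/t}=1$.*

Parts (b) and (c) contain no error term. They hold exactly for each $\lambda$ in the interval.

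The mechanism is as follows. To first order, the vibration is a Gaussian field on the LASSO support, independent of the signal. This is why it does not appear in the mean squared error at order $\Delta$. It makes components near the threshold enter and leave the support at alternate steps, which lowers $\Lambda$. The amplitude grows until $\Lambda$ has dropped to one. It cannot drop further, because a strictly stable state would solve (7), and the Gaussian Poincaré inequality shows that a solution of this form is unstable. This last instability is of the de Almeida–Thouless type [20].

## IV. Example

The unit-step experiments of [1] use $(\rho,\delta)=(0.1,0.8)$. The following range includes these values and every noise level.

**Proposition 1.** *Condition (C) holds if $0<\rho\le0.1$, $0.8\le\delta<1$ and $\sigma_\omega>0$.*

*Proof.* For $\lambda\ge\lambda_c$ we have $p\le\beta^2\delta$. If $\alpha\le1.84$, take $m=0$. Then $\alpha^2p<0.581\,\delta<(2-\sqrt2)\delta$.

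Otherwise take $m=1/2$. We must show that $V=\mathbb E[\chi(Z+\alpha\operatorname{sgn}Y)^2]$ is less than $(9-5\sqrt2)\delta=1.928\ldots\delta$.

Let $\phi$ be the standard Gaussian density and let $J_0=\alpha\,\mathbb E[\chi Z\operatorname{sgn}Y]$. Conditionally on whether $x_0$ vanishes, $Y/\tau$ is Gaussian with a standard deviation $n\ge1$, and $n=1$ if $x_0=0$. The conditional value of $J_0$ is $2(\alpha/n)\phi(\alpha/n)$, and that of $\mathbb E[\chi(Z^2-1)]$ is $n^{-2}$ times this. Hence
$$\mathbb E[\chi Z^2]\le p+J_0,\qquad J_0\le\bar J(\alpha):=1.8\,\alpha\phi(\alpha)+0.0484 .$$
It follows that $V/\delta\le(1+\alpha^2)\beta^2+3\bar J(\alpha)/0.8$. This bound is convex on $[1.84,2.3]$. It is below $1.85$ at the left endpoint and below $1.71$ at the right endpoint.

For $\alpha\ge2.3$, we use $\mathbb E[\chi(Z-\alpha\operatorname{sgn}Y)^2]<\delta$, which follows from (3). It gives $V/\delta<1+4\bar J(2.3)/0.8<1.83$. ∎

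## V. Summary

Under condition (C), we described unit-step IST with slowly lowered thresholds for all large times, just beyond its stability threshold. The vibration is bounded and permanent, and its amplitude is explicit to first order. No limit state is strictly stable, and along a sequence of horizons the process spends almost all of its time near marginal states.

We have not proved that every limit state is marginal, or decided whether $x^{2t}$ converges slowly or keeps drifting. Thresholds driven by the current error, which were used in the experiments of [1], are not covered. For step $1/c$, the computation of Appendix D gives a cubic coefficient that changes sign at $c=9/8$. This suggests a discontinuous onset for $9/8<c<2$, which we leave as a conjecture.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. Errors in identities between random variables are measured in $L^2$. We omit the threshold from $\eta$ when it equals $\lambda$.

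### A. A Hilbert space form of the effective process

The following construction repackages the Gaussian conditioning method [3], [21], in a form close to [22].

Let $\mathcal G$ be a separable, infinite-dimensional Hilbert space of centered jointly Gaussian variables, independent of $x_0$. Let $H=L^2(\sigma(x_0,\mathcal G))$, and let $\Pi$ be the orthogonal projection of $H$ onto $\mathcal G$. Fix $\omega\in\mathcal G$ of variance $\sigma_\omega^2$ and a linear map $W:H\to\mathcal G\ominus\mathbb R\omega$ with $W^*W=I/\delta$. For $x\in H$ put
$$\zeta(x)=\omega+W(x_0-x),\qquad \xi(x)=\zeta(x)-\Pi x/\delta,\qquad u(x)=x_0+\xi(x)-W^*x.\tag{9}$$
Then $u(x)=u(0)+(I-\mathsf H)x$, where $\mathsf H=I+W+W^*+\Pi/\delta$ is bounded and self-adjoint. By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$\|\mathbb 1_E\Pi\|_{\rm op}=\|\Pi\mathbb 1_E\|_{\rm op}\le(3\,\mathbb P(E))^{1/4}.\tag{10}$$

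Let $x$ be a column vector of elements of $H$, on which all these maps act componentwise. Let $G$ be any square matrix for which $K=(I+G/\delta)^{-1}$ exists, and put $\Gamma=I-K$ and $\psi=\Pi x-G\xi$. Then $\zeta=K^{-1}\xi+\psi/\delta$ and $\Pi x=\delta\Gamma\zeta+K\psi$. Since $W^*=W^*\Pi$ and $\delta W^*\zeta=x_0\mathbf 1-x$, we obtain
$$\xi=K\zeta-K\psi/\delta,\qquad u=x_0\mathbf 1+\xi+\Gamma(x-x_0\mathbf 1)-KW^*\psi.\tag{11}$$

Now iterate $x^{t+1}=\eta(u(x^t);\lambda_t)$ in $H$, starting from $x^0=0$. If (4) holds up to $x^t$, then Stein's lemma gives $\psi=0$ for the vector $(x^0,\dots,x^t)$ and the matrix $G$ of (5). So (11) gives the next step of (4). By induction, this iteration is a realization of the effective process, and we use it from now on.

If $x_0-x^0,\dots,x_0-x^t$ are linearly independent, then $\xi^t$ has a nonzero Gaussian component independent of $x_0,\xi^0,\dots,\xi^{t-1}$. The variable $x^{t+1}$ depends nontrivially on this component, so linear independence persists. Consequently $u^t$ has a density and $\mathbb P(x^{t+1}\ne0)>0$ for all $t$.

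*Proof of Theorem 1(a).* We use the two-step Lyapunov function of [12]:
$$\mathcal E(x,x')=\tfrac12\|x\|^2+\tfrac12\|x'\|^2-\langle x',(I-\mathsf H)x\rangle-\langle u(0),x+x'\rangle+\lambda\mathbb E(|x|+|x'|)+\text{const}.\tag{12}$$
It is symmetric and $1$-strongly convex in each argument, and its minimizer in $x'$ is $\eta(u(x))$. Therefore, once the threshold is constant,
$$\mathcal E(x^t,x^{t+1})-\mathcal E(x^{t+1},x^{t+2})\ge\tfrac12\|x^{t+2}-x^t\|^2.$$
The function $\mathcal E$ is bounded on bounded sets, so the right sides are summable. ∎

### B. Growth of the memory

Put $g(t,s)=(-1)^{t-s-1}\partial x^t/\partial\xi^s$. Induction on $t$ in (4) and (5) shows that $g\ge0$, that $G(t,s)$ and $\Gamma(t,s)$ have the sign $(-1)^{t-s-1}$, and that
$$g(t+1,s)=D_{t+1}\Big(\mathbb 1_{t=s}+\sum_{s<r<t}|\Gamma|(t,r)\,g(r,s)\Big),\qquad |G|=\mathbb Eg,\qquad |\Gamma|=\sum_{n\ge1}(|G|/\delta)^n.\tag{13}$$
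Absolute values are taken entrywise. This positivity is where the unit step is used.

Let $\Xi(t,s)$ be the sum of $\prod_i|\Gamma|(s_{i+1}-1,s_i)$ over all chains $s=s_0<\dots<s_n=t$, with $\Xi(s,s)=1$. Then $\Xi(t,r)\ge\Xi(t,s)\Xi(s,r)$ for $r\le s\le t$. For $t\ge s+2$ we also have
$$\Xi(t,s)\ge|\Gamma|(t-1,s)\ge\prod_{s<r<t}\mathbb E D_r/\delta>0.\tag{14}$$

**Lemma 1.** *Under the assumptions of Theorem 1, $\sum_{t\ge2}1/\Xi(t,0)=\infty$.*

*Proof.* Let $e^t=(-1)^t(x^t-x_0)$. Since $|\eta(u;\lambda)-u|\le\lambda$, equation (4) gives
$$e^{t+1}=\sum_{s<t}|\Gamma|(t,s)e^s+b^{t+1},\qquad |b^{t+1}|\le|\xi^t|+\lambda_t.$$
Hence $e^t=-\Xi(t,0)x_0+\sum_{s=1}^t\Xi(t,s)b^s$.

For $s\ge2$ we have $\Xi(t,s)\le\Xi(t,0)/\Xi(s,0)$. For $s=1$ and $t\ge2$, we have $\Xi(t,1)\le C\,\Xi(t,0)$. This follows by applying $|\Gamma|(r,0)\ge|\Gamma|(r,1)\,\mathbb ED_1/\delta$ to the first link of each chain. Thus $|e^t|\ge\Xi(t,0)(|x_0|-U)$ for $t\ge2$, where
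$$U=C(|\xi^0|+\lambda_0)+\sum_{s\ge2}\frac{|\xi^{s-1}|+\lambda_{s-1}}{\Xi(s,0)}.$$

Suppose that the series in the lemma converges. The norms $\|\xi^s\|$ are bounded by (9), so $U$ is finite almost surely. It is independent of the unbounded variable $x_0$, so $|x_0|>U+1$ with positive probability. Since $\Xi(t,0)\to\infty$, we get $\sigma_t\to\infty$, a contradiction. ∎

*Proof of Theorem 1(b).* We may assume that every limit state has $\Lambda\ge1$. Put $d_t=\operatorname{dist}(\mu_t,\mathcal M)$, with $d_t=1$ if $\mathcal M$ is empty. It suffices to prove (6).

By (13), $\Xi(t+n,t)$ is a polynomial with nonnegative coefficients in the probabilities of the open events $\{x^{t+i}\ne0\text{ for all }i\in I\}$. If $\mu_t\to\mu$ along a subsequence, then part (a) and the portmanteau theorem give
$$\liminf\Xi(t+n,t)\ge\Xi_\mu(n,0)$$
along it, where $\Xi_\mu$ is built from $\Gamma_\mu$.

If one component of $\mu$ vanished almost surely, (13) would give $\Lambda(\mu)=0$. So both components are nonzero with positive probability. By (14) and supermultiplicativity, $\limsup_n\Xi_\mu(n,0)^{1/n}\ge\Lambda(\mu)$. Compactness now yields three facts.

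- The probabilities $\mathbb ED_t$, $t\ge1$, are bounded away from zero.
- For each $\varepsilon>0$ there is $n_0$ such that every large $t$ with $d_t\ge\varepsilon$ admits $1\le n\le n_0$ with $\Xi(t+n,t)\ge2$.
- For each $\varepsilon'>0$ there is $n_1$ such that every large $t$ admits $1\le n\le n_1$ with $\Xi(t+n,t)\ge e^{-\varepsilon'n}$.

Suppose that (6) fails. Then, for some $\varepsilon>0$, the set $\{t:d_t\ge2\varepsilon\}$ has lower density at least $2\varepsilon$. Divide time into consecutive blocks, using the second fact when $d_t\ge\varepsilon$ at the start of a block and the third fact otherwise.

The set $\mathcal M$ is invariant under exchange of components, so $d_{t+1}-d_t\to0$ by part (a). Late blocks obtained from the third fact therefore contain no time with $d_t\ge2\varepsilon$. Using (14) for the first and last blocks, we obtain
$$\Xi(T,0)\ge c\,2^{\varepsilon T/n_0}e^{-\varepsilon'T}.$$
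For small $\varepsilon'$ this contradicts Lemma 1. ∎

### C. Strictly stable limit states

Let $\mu$ satisfy $\Lambda(\mu)\le1$ and $p_{11}>0$. Put $D=\operatorname{diag}(\mathbb 1\{X_1\ne0\},\mathbb 1\{X_2\ne0\})$.

A two-periodic kernel defines a $2\times2$ matrix by summation over $s$ of each parity, for $t$ of each parity. Let $\tilde G(z)$ and $\tilde\Gamma(z)$ be the matrices of $|G_\mu(t,s)|z^{t-s}$ and $|\Gamma_\mu(t,s)|z^{t-s}$. They are finite for $0<z<1/\Lambda$, and (13) gives
$$\tilde\Gamma=\sum_{n\ge1}(\tilde G/\delta)^n,\qquad \tilde G=\mathbb E\sum_{n\ge0}(zDS\tilde\Gamma)^nzDS.\tag{15}$$

The iterates of (15) from $\tilde G=0$ increase to this solution and keep $\tilde GS$ and $S\tilde\Gamma$ symmetric. Since $p_{11}>0$, convergence of the second series forces $\|zS\tilde\Gamma\|_{\rm op}<1$. Monotone convergence then shows that everything is finite at $z=1$, and that $\|S\tilde\Gamma(1)\|_{\rm op}<1$.

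Let $J=\operatorname{diag}(1,-1)$. The matrices of the signed kernels are $G=-J\tilde G(1)J$ and $\Gamma=-J\tilde\Gamma(1)J$. With $K=I-\Gamma=(I+G/\delta)^{-1}$, define
$$\mathsf N(D)=(I-DS\Gamma)^{-1}DS,\qquad \mathsf M(D)=\mathsf N(D)K,\qquad \mathcal T(X)=\delta^{-1}\mathbb E[\mathsf MX\mathsf M^\top].$$
Then $G$ is a fixed point of the map $\Psi(G)=\mathbb E\,\mathsf N(D)$, in which $\Gamma$ is regarded as a function of $G$.

**Lemma 2.** *Suppose also that $p_{10},p_{01}>0$. Then $\mathcal T$ maps nonzero positive semidefinite matrices to positive definite ones. There are $\kappa\in(0,1]$ and positive definite matrices $\Omega,\Theta$ with*
$$\mathcal T\Omega=\kappa^2\Omega,\qquad \mathcal T^*\Theta=\kappa^2\Theta,\qquad \operatorname{tr}\Theta=1,$$
*and $J\Theta J$ has nonnegative entries. The spectral radius of the derivative of $\Psi$ at $G$ is $\kappa^2$. If $\Lambda(\mu)<1$, then $\kappa<1$.*

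*Proof.* Let $y\ne0$ and $y'=SKy$. For the three nonzero values of $D$, the vectors $\mathsf M(D)y$ are nonzero multiples of $(y'_1,0)^\top$, $(0,y'_2)^\top$ and $(I-S\Gamma)^{-1}y'$. They span $\mathbb R^2$, because the off-diagonal entries of $S\Gamma$ are nonzero. This proves the first claim.

The Perron–Frobenius theorem for cones gives $\kappa$, $\Omega$ and a unique $\Theta$. Each $J\mathsf MJ$ has entries of one sign, so $J\Theta J$ has nonnegative entries. Also $\kappa^2$ is the spectral radius of $\mathcal T$ on all matrices, since $\|\mathcal T^nX\|_{\rm op}\le\|X\|_{\rm op}\operatorname{tr}\mathcal T^nI$.

The derivative of $\Psi$ is $X\mapsto\delta^{-1}\mathbb E[\mathsf NKXK\mathsf N]$. Since $\mathsf M^\top=SK\mathsf NS$, it equals $X\mapsto\mathcal T(XS)S$ and has spectral radius $\kappa^2$.

Finally, write (15) as $\tilde G=\tilde\Psi_z(\tilde G)$. For $0<z<1/\Lambda$, differentiation gives the entrywise inequality
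$$z\tilde G'\ge\tilde G+d\tilde\Psi_z(z\tilde G').$$
All entries of $\tilde G$ are positive, so the nonnegative operator $d\tilde\Psi_z$ has spectral radius less than one. Take $z=1$ if $\Lambda<1$, and let $z\uparrow1$ otherwise. ∎

Let $F:\mathbb R^2\to\mathbb R^2$ be defined by $F(y)=\eta(S[Ky+\Gamma F(y)])$. It is well defined and Lipschitz because $\|S\Gamma\|_{\rm op}<1$. Its Jacobian is $\mathsf M$, evaluated at the support of $F(y)$.

**Lemma 3.** *Under the assumptions of Theorem 1, let $\mu$ be a limit state with $\Lambda\le1$ and $p_{11},p_{10},p_{01}>0$. Write $x=(x^t,x^{t+1})^\top$ and $\zeta=\zeta(x)$.*

*(i) If $\kappa<1$, there is a subsequence along which $\mu_t\to\mu$ and*
$$x=F(x_0\mathbf 1+\zeta)+o(1),\qquad \delta^{-1}\mathbb E[F'^\top\Theta F']\to\kappa^2\Theta,$$
*where $F'$ is evaluated at $x_0\mathbf 1+\zeta$.*

*(ii) If $\kappa=1$, then $\limsup_t\|x^{t+2}-x^t\|^{1/t}=1$.*

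Theorem 1(c) follows from (i) by passing to a further subsequence on which the covariance of $\zeta$ converges.

*Proof.* Take a subsequence along which $\mu_t\to\mu$ and $u=u(x)$ converges in law. By Theorem 1(a), $x=\eta(Su)+o(1)$. Put $\psi=\Pi x-G\xi$. In view of (11), the main task in (i) is to show that $\psi\to0$.

We organize the randomness by depth. Let $\mathcal G_0=\{0\}$, and define increasing sequences
$$\mathcal F_\ell=\sigma(x_0,\mathcal G_\ell),\qquad \mathcal G_{\ell+1}=\mathbb R\omega+WL^2(\mathcal F_\ell).$$
Write $P_\ell=\mathbb E[\,\cdot\mid\mathcal F_\ell]$ and $P_\ell^\perp=I-P_\ell$. These operators commute with $\Pi$, and
$$P_{\ell+1}^\perp W=WP_\ell^\perp,\qquad P_\ell^\perp W^*=W^*P_{\ell+1}^\perp.$$
By induction, $x^t$ is $\mathcal F_t$-measurable.

With $\|v\|_\Theta^2=\mathbb E[v^\top\Theta v]$, put
$$\Sigma_\ell=\operatorname{Cov}(P_\ell^\perp\zeta),\qquad y_\ell=\|P_\ell^\perp\zeta\|_\Theta,\qquad r_\ell=\|P_\ell^\perp\psi\|_{\Omega^{-1}}.$$
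Both $y_\ell$ and $r_\ell$ are nonincreasing and vanish for $\ell\ge t+2$. Moreover,
$$c\le y_0\le C,\qquad r_\ell\le Cy_\ell,\qquad \|P_\ell^\perp x\|_\Theta=\sqrt\delta\,y_{\ell+1},\qquad P_\ell^\perp u=P_\ell^\perp\zeta+O(y_{\ell+1}).$$
Below, all terms $o(1)$ refer to $t\to\infty$ and are uniform in $\ell$.

*Step 1: no sudden drop.* If $y_\ell$ stays bounded away from zero for some choice $\ell=\ell(t)$, then so does $y_{\ell+1}$ for large $t$.

Otherwise, along a subsequence, $u=P_\ell u+P_\ell^\perp\zeta+o(1)$ while $\eta(u)$ is within $o(1)$ of an $\mathcal F_\ell$-measurable vector. This is impossible, because $P_\ell^\perp\zeta$ is Gaussian, is independent of $\mathcal F_\ell$, and has a component whose variance is bounded below.

*Step 2: linearization.* Fix a small $\varepsilon>0$. A prime denotes the variable obtained by resampling $\mathcal G\ominus\mathcal G_\ell$. We claim that there is $y_\varepsilon>0$ such that, for $y_\ell\le y_\varepsilon$ and large $t$,
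$$x-x'=\hat DS(u-u')+o(1).$$
Here $\hat D$ is diagonal with entries in $[0,1]$. Outside an event of probability $\varepsilon^4$, it equals an $\mathcal F_\ell$-measurable zero-one matrix $D^{(\ell)}$ whose law is within $\varepsilon$ of that of $D$.

To see this, choose a small $a>0$. Then choose $a_t\downarrow0$ so slowly that the probability that some $|u_i|$ lies in $(\lambda+a_t,\lambda+3a]$ is eventually below $\varepsilon^4/4$. Let $D^{(\ell)}$ indicate the components of $P_\ell Su$ whose absolute value exceeds $\lambda+2a$. For small $y_\varepsilon$, outside an event of probability $\varepsilon^4$, the absolute values of all components of $u$ and $u'$ avoid that interval, and both vectors are within $a$ of $P_\ell u$. There we can take $\hat D=D^{(\ell)}$, at the cost of an error $2a_t$ in each component. Elsewhere we use the secant slopes of $\eta$.

With $\varphi=W^*\psi$, identity (11) now gives
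$$x-x'=\mathsf N(\hat D)\big[\xi-\xi'-K(\varphi-\varphi')\big]+o(1).\tag{16}$$

Pair (16) with $g\in(\mathcal G\ominus\mathcal G_\ell)^2$ satisfying $\|g\|_\Omega=1$. The left side gives $\mathbb E[g^\top x]$. By (10), replacing $\hat D$ by $D^{(\ell)}$ costs $O(\varepsilon y_\ell)$. Since $D^{(\ell)}$ is $\mathcal F_\ell$-measurable, the first term on the right gives $\mathbb E[g^\top G\xi]+O(\varepsilon y_\ell)$. The second is at most
$$\|\mathsf M(D^{(\ell)})^\top g\|_\Omega\,\|P_\ell^\perp\varphi\|_{\Omega^{-1}}\le(\kappa+C\varepsilon)\,r_{\ell+1}.$$
Taking the supremum over $g$, we find
$$r_\ell\le\kappa r_{\ell+1}+C\varepsilon y_\ell+o(1).\tag{17}$$

From (11) and (16) we also get $x-x'=\mathsf M(D^{(\ell)})(\zeta-\zeta')+O(r_\ell+\varepsilon y_\ell)+o(1)$. Taking second moments gives
$$\Sigma_{\ell+1}=\mathcal T\Sigma_\ell+O\big(y_\ell r_\ell+\varepsilon y_\ell^2\big)+o(1).\tag{18}$$
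The constants do not depend on $\varepsilon$.

*Step 3: proof of (ii).* Suppose that $\|x^{t+2}-x^t\|\le Cq^t$ with $q<1$. Then $x$ converges in $H^2$ along each parity. Let $t\to\infty$ with $\ell$ fixed. The limiting values of $y_\ell$ are positive by Step 1. They are $O(q^\ell)$, because $x^t$ is $\mathcal F_t$-measurable.

Fix $q_1\in(q,1)$. Since $y_\ell q_1^{-\ell}\to0$, there are arbitrarily large $\ell$ with $y_{\ell+n}\le q_1^ny_\ell$ for all $n\ge0$. For such $\ell$, summing (17) gives $r_\ell\le C\varepsilon y_\ell$. Pairing (18) with $\Theta$ then gives $y_{\ell+1}^2\ge(1-C\varepsilon)y_\ell^2$. For small $\varepsilon$ this contradicts $y_{\ell+1}\le q_1y_\ell$.

From now on $\kappa<1$.

*Step 4: the limit law of $u_i$ has no atom at $\pm\lambda$.* Let $\ell$ be the first index with $y_\ell\le y_\varepsilon$. By Step 1, $y_\ell$ is bounded away from zero as $t\to\infty$.

Iterating (17) gives $r_\ell\le C\varepsilon y_\ell+o(1)$. By (18) and Lemma 2, $\Sigma_{\ell+1}\succeq cy_\ell^2I$ for small $\varepsilon$ and large $t$. Resampling at level $\ell+1$ and using (11) and (16), we get
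$$u-u'=(I-\Gamma D^{(\ell+1)}S)^{-1}K(\zeta-\zeta')+O(\varepsilon y_\ell)+o(1).$$
Given $\mathcal F_{\ell+1}$ and the primed variables, the main term is Gaussian with covariance at least $cy_\ell^2I$. Chebyshev's inequality for the error gives
$$\mathbb P\big(\big||u_i|-\lambda\big|\le\sqrt\varepsilon\,y_\ell\big)\le C\sqrt\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, there is no atom.

*Step 5: return to depth zero.* We remove the term $\varepsilon y_\ell$ from (17) by adjusting $G$ at each depth.

Fix $\kappa_1\in(\kappa,1)$. In a suitable norm, $\Psi$ is a strict contraction on every small ball $\mathcal B$ centered at $G$. We define $G_\ell$ downwards from $G_{t+2}=G$. Let $K_\ell,\Gamma_\ell,\mathsf N_\ell,\psi_\ell$ be built from $G_\ell$, and put $\hat r_\ell=\|P_\ell^\perp\psi_\ell\|_{\Omega^{-1}}$. Thus $\hat r_{t+2}=0$.

Given $G_{\ell+1}\in\mathcal B$, let $\hat x$ be the pointwise solution of
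$$\hat x=\eta(S\hat u),\qquad \hat u=x_0\mathbf 1+\xi+\Gamma_{\ell+1}(\hat x-x_0\mathbf 1)-K_{\ell+1}P_\ell W^*\psi_{\ell+1}.$$
Comparison with (11) gives, for a matrix $\check D$ of secant slopes,
$$x-\hat x=-\mathsf N_{\ell+1}(\check D)K_{\ell+1}W^*P_{\ell+1}^\perp\psi_{\ell+1}+o(1).\tag{19}$$

The vector $\hat x$ is a Lipschitz function of $\xi$ and of $\mathcal F_\ell$-measurable variables. Its Jacobian in $\xi$ is $\mathsf N_{\ell+1}(\bar D)$, where $\bar D$ indicates the support of $\hat x$. Define $G_\ell=\mathbb E\,\mathsf N_{\ell+1}(\bar D)$. Stein's lemma gives $P_\ell^\perp\Pi\hat x=G_\ell P_\ell^\perp\xi$, that is,
$$P_\ell^\perp\psi_\ell=P_\ell^\perp\Pi(x-\hat x).\tag{20}$$

If $\hat r_{\ell+1}$ is small and $t$ is large, then $\hat u$ is close to $u$. By Step 4, both $\check D$ and $\bar D$ then agree with the support indicator of $\eta(Su)$, outside an event of small probability. If $y_\ell$ is also small, they agree in the same sense with an $\mathcal F_\ell$-measurable matrix.

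Hence, for each small $\mathcal B$, there is $\varepsilon_1>0$ such that $\hat r_{\ell+1}\le\varepsilon_1$ implies, for large $t$, that $G_\ell\in\mathcal B$ and
$$\begin{aligned}
\hat r_\ell&\le C\hat r_{\ell+1}+o(1),\\
\hat r_\ell&\le\kappa_1\hat r_{\ell+1}+o(1)\qquad\text{if }y_\ell\le\varepsilon_1,\\
y_{\ell+1}&\le\kappa_1y_\ell+C\hat r_{\ell+1}+o(1).
\end{aligned}\tag{21}$$
Indeed, $G_\ell$ is close to $\Psi(G_{\ell+1})$. The first two lines follow from (19) and (20), the second by the pairing used for (17). For the third, apply the Gaussian Poincaré inequality to $\hat x$ given $\mathcal F_\ell$, and use $P_\ell^\perp\xi=K_\ell P_\ell^\perp\zeta+O(\hat r_\ell)$ and $\mathcal T^*\Theta=\kappa^2\Theta$. The third line does not require $y_\ell$ to be small.

Let $\ell_0$ be the first index with $y_{\ell_0}\le\varepsilon_1$. The second line of (21) gives $\hat r_\ell=o(1)$ for all $\ell\ge\ell_0$. The first line extends this to any fixed number of levels below $\ell_0$. If $\ell_0>n$, the third line then gives
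$$\varepsilon_1<y_{\ell_0-1}\le\kappa_1^ny_0+o(1),$$
which is impossible for a large fixed $n$. So $\ell_0$ is bounded, and $\hat r_0=o(1)$.

Since $P_0^\perp\psi_0=\psi_0$ and $\mathcal B$ is arbitrarily small, we conclude that $\psi\to0$. Now (11) gives $x=F(x_0\mathbf 1+\zeta)+o(1)$. By Step 4, the support indicator of $F(x_0\mathbf 1+\zeta)$ converges in law to $D$. This proves (i). ∎

### D. The energy near the LASSO solution

In this section and the next, (C) is assumed. The threshold $\lambda$ ranges over a compact interval that extends at most slightly below $\lambda_c$, and all estimates are uniform on it.

By (3), the map $Z\mapsto\tau^{-1}\zeta(\eta(x_0+\tau Z;\theta))$ sends the unit sphere of $\mathcal G$ to itself. A Hermite expansion, together with $1-q^n\le n(1-q)$ for $|q|\le1$, shows that it contracts distances by the factor $\sqrt{p/\delta}<1$; compare [4], [21]. Let $Z$ be its fixed point, and put
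$$x^*=\eta(Y;\theta),\qquad e=\frac{x^*-x_0}{\tau},\qquad a=1-\frac p\delta,\qquad b=2-\sqrt2,\qquad j=\frac ba,\qquad \gamma=2(1-j)f\sqrt{\frac2\pi}.$$
The point $x^*\in H$ is continuous in $\lambda$. At $\lambda_c$ we have $j=1/\sqrt2$, and $j$ is smaller above $\lambda_c$. So $j<1$ and $\gamma>0$ throughout.

Stein's lemma gives $\Pi x^*=p\tau Z$. By (9), $n^*:=u(x^*)-x^*=a(Y-x^*)$. This is a subgradient of $\lambda|\cdot|$ at $x^*$, so $x^*=\eta(u(x^*))$.

Write a pair as $x_\pm=x^*+w\pm v$, and let $B(x)=\lambda|x|-n^*x\ge0$. Normalize (12) to vanish at $(x^*,x^*)$. Then
$$\mathcal E=\langle w,\mathsf Hw\rangle+\langle v,(2-\mathsf H)v\rangle+\mathbb E[B(x_+)+B(x_-)].$$
Expanding the products verifies that
$$\mathsf H=a\Big(I-\frac\Pi p\Big)+p\Big(W+\frac\Pi p\Big)^*\Big(W+\frac\Pi p\Big),$$
$$2-\mathsf H=b\Big(I-\frac\Pi{p_c}\Big)+\delta\beta\Big(W-\frac\Pi{\delta\beta}\Big)^*\Big(W-\frac\Pi{\delta\beta}\Big).$$

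Let $\Pi_1$ be the projection onto $\mathcal G\ominus\mathbb RZ$, and define
$$k=\Pi_1w/p,\qquad h=\Pi_1v/p_c,\qquad q_1=\Pi_1Ww+k,\qquad q_2=\Pi_1Wv-\beta h.$$
These variables are jointly Gaussian and independent of $(x_0,Z)$. Separating the direction $Z$ and using $W^*Z=-e/\delta$, we obtain
$$\begin{aligned}
\mathsf Hw&=a(w-k)+q_1+pW^*q_1+Q_1w,\\
(2-\mathsf H)v&=b(v-h)-q_2+\delta\beta W^*q_2+Q_2v.
\end{aligned}\tag{22}$$
Here $Q_1$ and $Q_2$ are the symmetric operators given by
$$\delta\langle w,Q_1w\rangle=\langle Z-e,w\rangle^2-a\langle e,w\rangle^2,\qquad \delta\langle v,Q_2v\rangle=\sqrt2\langle e,v\rangle^2-\langle Z-e,v\rangle^2.$$

On the subspace $\chi H$, we have the quadratic form inequalities
$$a+Q_1\ge c,\qquad b+Q_2\ge c.\tag{23}$$
The first holds because $\|e\|^2<\delta$. For the second, the Cauchy–Schwarz inequality gives
$$\langle Z-e,v\rangle^2\le\Big(\frac{\|\chi(Z-e+me)\|^2}{\delta b}+\frac{m^2}{\sqrt2}\Big)\big(\delta b\|v\|^2+\sqrt2\langle e,v\rangle^2\big).$$
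Since $\chi(Z-e)=\chi\alpha\operatorname{sgn}Y$, condition (C) says that the first factor is less than one. By continuity this persists slightly below $\lambda_c$.

For real $k,h$, let $\mathcal P(k,h)$ be the minimizer over $(w,v)\in\mathbb R^2$ of
$$\Phi(w,v)=a(w-k)^2+b(v-h)^2+B(x^*+w+v)+B(x^*+w-v).$$
It depends on $Y$, is Lipschitz in $(k,h)$, and vanishes at the origin. Up to a term independent of $(w,v)$,
$$\Phi=a(x^*+w-Y-k)^2+b(v-h)^2+2a\theta\max(|x^*+w|,|v|).$$
Put $d=|Y+k|-\theta$. For $|h|\le\theta$, the optimality conditions give
$$\begin{cases}
|x^*+w|=d,\quad v=h,& d\ge|h|,\\[2pt]
|x^*+w|=|v|=\dfrac{d+j|h|}{1+j},& -j|h|<d<|h|,\\[6pt]
x^*+w=v=0,& d\le-j|h|.
\end{cases}\tag{24}$$
The signs of $x^*+w$ and $v$ are those of $Y+k$ and $h$. For all $k,h$, we have $\mathcal P(k,h)=(\chi k,\chi h)$ unless $\big||Y|-\theta\big|\le|k|+|h|$.

Return to a pair in $H^2$, and let $(\bar w,\bar v)=\mathcal P(k,h)$. The subgradients of $\lambda|\cdot|$ at $x^*+\bar w\pm\bar v$ that certify optimality are $\bar n_\pm=n^*+a(k-\bar w)\pm b(h-\bar v)$. Define
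$$R=\|w\|+\|v\|,\qquad s=\|h\|,\qquad \bar B=\sum_\pm\mathbb E[\lambda|x_\pm|-\bar n_\pm x_\pm]\ge0,$$
$$\mathcal D^2=\|w-\bar w\|^2+\|v-\bar v\|^2+\|q_1\|^2+\|q_2\|^2.$$

**Lemma 4.** *For small $R$,*
$$\mathcal E\ge-b\Delta s^2+\tfrac23b\gamma s^3+c\mathcal D^2+\tfrac34\bar B-CR^4,\tag{25}$$
$$\|k\|+\|w\|+\|v-\chi h\|\le C(\mathcal D+R^{3/2}).\tag{26}$$
*In particular, $\mathcal E\ge cR^3-C\Delta_+R^2$.*

*Proof.* By (22),
$$\mathcal E=\mathbb E\Phi(w,v)-a(1-p)\|k\|^2-b(1-p_c)s^2+p\|q_1\|^2+\delta\beta\|q_2\|^2+\langle w,Q_1w\rangle+\langle v,Q_2v\rangle .$$
With $w'=w-\bar w$ and $v'=v-\bar v$, we also have
$$\mathbb E\Phi(w,v)=\mathbb E\min\Phi+a\|w'\|^2+b\|v'\|^2+\bar B.$$

We first compute $\mathbb E\min\Phi$. For $h=0$, the function $\min\Phi$ of $k$ vanishes at zero together with its derivative, and its second derivative is $2a\mathbb 1\{d<0\}$. The density of $Y$ is smooth and even, so $\mathbb P(d<0\mid k,h)=1-p+O(k^2)$.

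By (24), turning on $h$ adds to $\min\Phi$ the amounts
$$0,\qquad \frac{b(|h|-d)^2}{1+j}-a\min(d,0)^2,\qquad bh^2$$
in the three regions. Subtracting $bh^2\mathbb 1\{d<0\}$ leaves a function supported on the middle region, whose integral over $d$ is $b(1-j)|h|^3/3$. The conditional density of $d$ there is $2f+O(|k|+|h|)$. The event $|h|>\theta$ has exponentially small probability. Since $\mathbb E|h|^3=2\sqrt{2/\pi}\,s^3$, we obtain
$$\mathbb E\min\Phi=(1-p)(a\|k\|^2+bs^2)+\tfrac23b\gamma s^3+O(R^4).$$

Next, $(\bar w,\bar v)-(\chi k,\chi h)$ is $O(|k|+|h|)$ pointwise and is supported on a layer of that width in $Y$. Its norm is therefore $O(R^{3/2})$, and its inner products with $Z$ and $e$ are $O(R^2)$. Both $\chi k$ and $\chi h$ are orthogonal to $Z$ and $e$. Hence replacing $(w,v)$ by $(w',v')$ in the forms $Q_i$ costs $O(R^2\mathcal D+R^4)$.

It remains to replace $(w',v')$ by $(\chi w',\chi v')$. Let $E_\varepsilon$ be the event on which $\chi=0$, $|\bar n_\pm|\le\lambda-\varepsilon$ and $|Z|+|e|\le1/\varepsilon$. On it, $w'\pm v'=x_\pm$. So its contribution to the inner products of $w',v'$ with $Z,e$ is at most $\varepsilon^{-2}\bar B$. The rest of $\{\chi=0\}$ has probability $O(\varepsilon+R^2/\varepsilon^2)$.

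Choose first $\varepsilon$ and then $R$ small. The replacement then costs at most $\bar B/4$ plus an arbitrarily small multiple of $\mathcal D^2$. Now (23) gives (25).

For (26), note that
$$\|k\|\le\|q_1\|+\|w\|/\sqrt\delta,\qquad \|w\|\le\sqrt p\,\|k\|+\mathcal D+CR^{3/2},\qquad p<\delta.$$
The bound on $v-\chi h$ follows from that on $\bar v-\chi h$. Finally, (26) gives $R\le C(s+\mathcal D)$, and the last claim follows from (25). ∎

### E. Approximate two-cycles

**Lemma 5.** *Let $(x_+,x_-)=(x^t,x^{t+1})$, where $\lambda_{t-1}=\lambda_t=\lambda$. Put $r=R+\Delta_+$ and $(w^\circ,v^\circ)=\mathcal P(0,h)$. Suppose that $r>0$ is small and that $\|x^{t+1}-x^{t-1}\|\le r^3$. Then:*

*(i) $r\le C(s+\Delta_+)$, $\ \|w\|+\|v-\chi h\|=O(r^{3/2})$, and $\|v-v^\circ\|=o(r^{3/2})$.*

*(ii) $\mathcal E=-\frac13b\gamma s^3+o(r^3)$ and $\gamma s^3\le\Delta s^2+o(r^3)$.*

*(iii) $\mathbb P(0<|x_\pm|<r^2)=o(r)$, and the law $\mu_t$ has*
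$$p_{11}=p-2f\,\mathbb E|h|+o(r),\qquad p_{10},\,p_{01}=(1+j)f\,\mathbb E|h|+o(r).\tag{27}$$

*Proof.* The variables $u^{t-1}-x^t$ and $u^t-x^{t+1}$ are subgradients of $\lambda|\cdot|$ at $x_+$ and $x_-$. Write them as $n^*+\nu_\pm$. Then
$$\nu_\pm=-\mathsf Hw\mp(2-\mathsf H)v+O(r^3),\qquad B(x_\pm)=\nu_\pm x_\pm.$$
Substitution in $\mathcal E$ gives
$$\mathcal E=\tfrac12\sum_\pm\mathbb E[\nu_\pm(x_\pm+x^*)]+O(r^4).\tag{28}$$

*Step 1: a first bound.* Since $\nu_\pm x^*\le0$, we have $\mathcal E\le\frac12\sum_\pm\mathbb EB(x_\pm)+O(r^4)$. We compare $B$ with the integrand of $\bar B$ in three regions.

- Where $|Y|>\theta+5(|k|+|h|)$, we have $\bar n_\pm=n^*$.
- Where $|Y|<\theta-5(|k|+|h|)$, we have $|(\bar n_\pm-n^*)x_\pm|\le B(x_\pm)/5$.
- On the remaining layer, $\bar n_\pm-n^*$ has norm $O(r^{3/2})$ and $x_\pm$ has norm $O(r^{3/2}+\mathcal D)$.

Thus $\mathcal E\le\frac58\bar B+C(r^3+r^{3/2}\mathcal D)$. Together with (25), this gives
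$$\mathcal D^2+(-\Delta)_+s^2=O(r^3).$$
The first two claims of (i) follow from (26). We also get $\|k\|=O(r^{3/2})$ and $|\Delta|=O(r)$.

*Step 2: the fields are nearly Gaussian.* By (22) and the optimality conditions for $\Phi$, we have $(w,v)=\mathcal P(k',h')$, where
$$k'=k-\frac{q_1+pW^*q_1+Q_1w}{a}+O(r^3),\qquad h'=h+\frac{q_2-\delta\beta W^*q_2-Q_2v}{b}+O(r^3).$$
Since $Q_2(\chi h)=0$, the variable $\iota=|k'|+|h'-h|$ has norm $O(r^{3/2})$. The event
$$E=\big\{\big||Y|-\theta\big|\le r+|h|+\iota\big\}$$
therefore has probability $O(r)$.

The variables $w-\chi k'$ and $v-\chi h'$ vanish off $E$ and have norm $O(r^{3/2})$. By (10), their images under $\Pi_1$ are $O(r^{7/4})$. Now $\Pi_1\chi Q_i=0$, and $\Pi_1(\chi g)=pg$ for $g\in\mathcal G\ominus\mathbb RZ$. Using also $\Delta h=O(r^2)$, we obtain
$$q_1+\Pi_1\chi W^*q_1=O(r^{7/4}),\qquad pq_2-\delta\beta\,\Pi_1\chi W^*q_2=O(r^{7/4}).$$

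Since $\|\Pi_1\chi W^*\|_{\rm op}\le\sqrt{p/\delta}<1$, the first relation gives $q_1=O(r^{7/4})$. Pairing the second with $q_2$ gives
$$\|\chi q_2-\delta\beta W^*q_2\|^2\le(p+p_c)\|q_2\|^2-2\delta\beta\langle\chi q_2,W^*q_2\rangle=-\Delta\|q_2\|^2+O(r^{13/4})=O(r^{13/4}).$$
Consequently,
$$k'=k-Q_1w/a+O(r^{13/8}),\qquad h'-h=\big[(1-\chi)q_2-Q_2v\big]/b+O(r^{13/8}).\tag{29}$$
The explicit terms in (29) are $O(r^{3/2})$ even in $L^4$. It follows that
$$\|\mathbb 1_E\,\iota\|=O(r^{13/8}),\qquad \mathbb P(\iota>r^{17/16})=o(r).\tag{30}$$

*Step 3: conclusions.* Off $E$ we have $v-v^\circ=\chi(h'-h)$, and on $E$ both sides are $O(\iota)$ pointwise. Since $v^\circ$ is odd in $h$, we have $Q_2v^\circ=0$. So (29) and (30) give $(b+\chi Q_2)(v-v^\circ)=O(r^{13/8})$. By (23), $v-v^\circ=O(r^{13/8})$, which completes (i).

The integrand of (28) vanishes off $E$, and so does its analogue for $(w^\circ,v^\circ)$. On $E$ the two differ by at most $C\iota(r+|h|+\iota)$. Hölder's inequality gives $\|\mathbb 1_Eh\|=O(r^{47/32})$, so this difference has expectation $o(r^3)$ by (30).

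With $d=|Y|-\theta$, formula (24) shows that the integrand for $(w^\circ,v^\circ)$ is
$$-\frac{b\,d(|h|-d)}{1+j}\quad\text{for }0<d<|h|,\qquad \frac{a|d|(j|h|-|d|)}{1+j}\quad\text{for }-j|h|<d<0,$$
and zero elsewhere. Its integral over $d$ is $-b(1-j)|h|^3/6$. Multiplying by $2f$ and averaging gives the formula for $\mathcal E$. Comparison with (25) gives the inequality in (ii).

Finally, outside an event of probability $o(r)$, we have $\iota\le r^{17/16}$ and $|h|\le\theta/2$, and $d$ is at distance at least $r^{33/32}$ from both $|h|$ and $-j|h|$. There, by (24), the variables $x_\pm$ vanish exactly when $x^*+w^\circ\pm v^\circ$ do, and otherwise exceed $r^2$ in absolute value. Integrating over the regions of (24) gives (iii). ∎

### F. Proof of Theorem 2

*Step 1: capture.* Fix a small radius $R_0$. By Lemma 4, there is $\lambda_*<\lambda_c$ such that $\mathcal E\ge cR_0^3$ on the sphere $R=R_0$ for $\lambda\in[\lambda_*,\lambda_c]$. The same holds on any compact interval above $\lambda_c$, with a possibly smaller radius.

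Suppose that the threshold equals $\lambda$ from time $t$ on, and that $x^t$ is close enough to $x^*$. Then $(x^t,x^{t+1})$ lies inside the sphere and has energy below $cR_0^3$. By convexity in each argument, the energy does not increase along the segment from $(x^t,x^{t+1})$ to $(x^{t+2},x^{t+1})$. So the pair never reaches the sphere. The trajectory is bounded, and $\|x^{t+2}-x^t\|\to0$.

If $\Delta\le0$, parts (i) and (ii) of Lemma 5 are contradictory for small $r>0$. Hence $R^3\le\|x^{t+1}-x^{t-1}\|$ at all later times, and $x^t\to x^*$.

If $\Delta>0$, Lemma 5 applies at all large times. It gives $r=O(\Delta)$ and
$$\gamma s\le\Delta+o(\Delta).\tag{31}$$

*Step 2: the staircase.* Let $C_0=\sup_{\|x\|\le1}\|u(x)\|^2$ and
$$\mathcal S=\{x\in H:\ \|x\|\le1,\ \mathbb P(x\ne0)\le C_0/\lambda^2\}.$$
For $x,x'\in\mathcal S$, let $E$ be the union of the supports of $x$, $x'$, $\eta(u(x))$ and $\eta(u(x'))$. Then
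$$\|\eta(u(x))-\eta(u(x'))\|\le\|\mathbb 1_E(\Pi W+W^*\Pi+\Pi/\delta)\mathbb 1_E\|_{\rm op}\,\|x-x'\|.$$
For large $\lambda$, (10) shows that this factor is at most $1/2$. Also $\|\eta(u(0))\|\le1/2$ and $x^*\in\mathcal S$. So IST maps $\mathcal S$ into itself and converges from zero to $x^*$, when the first level is high enough.

The point $x^*$ is continuous in $\lambda$, and the distance required in Step 1 is uniform on compact intervals. A slow staircase is therefore captured at each level in turn. For levels below $\lambda_c$, this uses $R=O(\Delta)$ and a choice of $\lambda_*$ close to $\lambda_c$. This proves convergence for $\lambda\ge\lambda_c$ and boundedness for $\lambda_*<\lambda<\lambda_c$.

From now on $\Delta>0$. By Lemma 5(iii), the estimates (27) pass to every limit state, with error $o(\Delta)$ and with $s$ replaced by a limit point along the corresponding subsequence.

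*Step 3: the amplitude.* By Theorem 1(b), some limit state has $\Lambda\le1$, and its matrices (15) are finite at $z=1$. Lower both $p_{10}$ and $p_{01}$ to their minimum $p_1$. By (13), the matrices remain finite, and they now commute with $S$.

Let $k_+$ and $k_-$ be the eigenvalues of $I+\tilde\Gamma$ on $(1,1)^\top$ and $(1,-1)^\top$. They lie in $(0,2)$, and (15) becomes
$$\delta\Big(3-k_+-\frac2{k_+}\Big)=p_{11}+\frac{2p_1(2-k_+)}{2-k_++k_-},\qquad \delta(1-k_-)=p_{11}+\frac{2p_1k_-}{2-k_++k_-}.\tag{32}$$
The left side of the first equation is at most $p_c$, with equality only at $k_+=\sqrt2$. As $\Delta\to0$, we have $p_{11}\to p_c$ and $p_1\to0$. Hence $k_+\to\sqrt2$ and $k_-\to1-\beta^2$, and so
$$p_{11}+(2\beta+o(1))\,p_1\le p_c.$$

Insert (27), and note that $\beta(1+j)=j$ at $j=1/\sqrt2$. We get
$$\Delta\le2(1-j)f\,\mathbb E|h|+o(\Delta)=\gamma s+o(\Delta).$$
With (31), this shows that $\gamma s=\Delta+o(\Delta)$ along one subsequence. The energy converges as $t\to\infty$, so Lemma 5(ii) extends this to all large times.

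Lemma 5 now gives
$$\|x^{t+1}-x^t\|=2\sqrt p\,s+o(\Delta),\qquad \mathbb P(D_{t+1}\ne D_t)=\frac{1+j}{1-j}\,\Delta+o(\Delta).$$
Substituting $p\to\beta^2\delta$ and $j\to1/\sqrt2$ gives (8). The formula for $\sigma_t^2$ follows from $x^t=x^*+\chi h+O(\Delta^{3/2})$, because $\chi h$ is orthogonal to $x^*-x_0$. This proves (a). It also shows that every limit state has $p_{11},p_{10},p_{01}>0$.

*Step 4: marginality.* We show that, for small $\Delta$, every limit state with $\Lambda\le1$ has $\kappa=1$.

We first identify $\Theta$ as $\Delta\to0$. Let $\tilde\Gamma_c$ be the matrix $\tilde\Gamma(1)$ for $(p_{11},p_{10},p_{01})=(p_c,0,0)$. Fatou's lemma gives $\tilde\Gamma_c\le\liminf\tilde\Gamma(1)$ entrywise, so $\tilde\Gamma_c$ is finite. By (32), its eigenvalues are $\beta$ and $-\beta^2$. Thus $T_c=\tilde\Gamma_c/\beta$ is symmetric and doubly stochastic, with positive entries.

Since $\mathcal T^*\Theta=\kappa^2\Theta$ and $\kappa\le1$, any limit $\tilde\Theta$ of $J\Theta J$ satisfies $T_c\tilde\Theta T_c\le\tilde\Theta$ entrywise. The two sides have the same sum of entries, so they are equal. Hence all entries of $\tilde\Theta$ are equal. Therefore, uniformly over these limit states,
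$$\Theta\to\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\qquad(\Delta\to0).\tag{33}$$

Suppose now that $\kappa<1$, and take the subsequence of Lemma 3(i). Conditionally on $(x_0,Z)$, expand in Wiener chaos over $\mathcal G\ominus\mathbb RZ$. Subscripts $[0]$, $[1]$ and $[2]$ denote the parts of degree zero, of degree one, and of degree at least two.

Let $X=x-x^*\mathbf 1=(w+v,w-v)^\top$. Then $\Pi_1\zeta=-\Pi_1WX$. Apply the Gaussian Poincaré inequality to $F(x_0\mathbf 1+\zeta)$, keeping the factor two that it gains on degrees at least two. As $t\to\infty$,
$$\|X_{[1]}\|_\Theta^2+2\|X_{[2]}\|_\Theta^2\le\kappa^2\delta\,\|\Pi_1\zeta\|_\Theta^2+o(1)\le\|X\|_\Theta^2+o(1).$$
Hence $\|X_{[2]}\|_\Theta^2\le\|X_{[0]}\|_\Theta^2+o(1)$.

By Lemma 5(i), both $X_{[0]}$ and $X_{[2]}$ are $O(\Delta^{3/2})$. Using (33) and $v=v^\circ+o(\Delta^{3/2})$, we conclude that for large $t$ in the subsequence
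$$\|v^\circ_{[2]}\|^2\le\|v^\circ_{[0]}\|^2+o(\Delta^3).\tag{34}$$

But $v^\circ$ is odd in $h$, so $v^\circ_{[0]}=0$. On the other hand, the event $s\le|Y|-\theta\le2s$ has probability at least $cs$. On this event, by (24), the slope of $v^\circ$ as a function of $h$ changes from $1$ to $j/(1+j)$ at a point of $[s,2s]$. Its conditional $L^2$ distance from the affine functions of $h$ is therefore at least $cs$. So
$$\|v^\circ_{[2]}\|^2\ge cs^3\ge c\Delta^3,$$
which contradicts (34) if $\lambda_*$ is close enough to $\lambda_c$.

Thus $\kappa=1$ for every limit state with $\Lambda\le1$. By Lemma 2, no limit state is strictly stable. Theorem 1(b) now gives (b), and Lemma 3(ii), applied to a marginal limit state, gives (c). ∎
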